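\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{SOL}
\DeclareMathOperator{\VI}{VI}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bo}{\mathbb{B}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of existence and H\"older stability for\\
copositive polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hieu's theorem on the solvability and
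the local upper-H\"older stability of copositive polynomial variational
inequalities. First, one chain of two inequalities shows that a single
truncation of the constraint set serves all nearby copositive problems. Second,
the H\"older estimate is read off from a compact planar image of the graph of
the solution map. The proof uses only the Hartman--Stampacchia and
Tarski--Seidenberg theorems. As a supplement, we shorten the proofs of Hieu's
theorems on the $R_0$-property and on genericity.
\end{abstract}

\section{Introduction}

Copositivity is a classical source of existence and stability theorems for
complementarity problems and variational inequalities. Linear and affine
problems are treated in \cite{CPS,LTY}, tensor complementarity problems in
\cite{HieuTensor,YLH}, and polynomial complementarity problems in
\cite[Section 7]{Gowda}. Existence results for weakly homogeneous variational
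inequalities can be found in \cite{GoSo,MZH}.

Hieu \cite{Hieu} considered copositive polynomial maps on a closed convex set
containing the origin. His Theorem 4.1 gives a condition for the solution set
to be nonempty and bounded. His Theorem 4.3 shows that, for a semi-algebraic
constraint set, these properties persist under small copositive perturbations
of all the coefficients, with a H\"older estimate for the solutions. We regard
these two statements together as the main theorem of \cite{Hieu}. The proof
given there passes to the limit in a sequence of truncated problems and runs
the normalization argument four times. It establishes upper semicontinuity in
the constant term, converts this into a H\"older estimate by a theorem of Lee,
Lee and Pham \cite{LLP}, and finally reduces general perturbations to constant
ones.

In this paper, we prove the same theorem in two steps. First, we run the
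normalization argument once, with varying data, on the points $x$ that satisfy
the variational inequality against all $y$ with $\|y\|\le\|x\|$. These points
include the solutions of both the full and the truncated problems, so existence
and a uniform bound come out together. Second, we map the graph of the solution
map to the plane by recording the size of the perturbation and the distance to
the unperturbed solution set. An elementary lemma on planar semi-algebraic sets,
which we prove, gives the H\"older estimate in all coefficients at once. The
limit of truncated solutions, upper semicontinuity, the theorem of \cite{LLP},
and the reduction to constant perturbations are no longer needed.

The tools are classical, and our contribution is this shorter route. The test
vectors in Lemma \ref{lem:radius} are those of \cite[Theorem 4.1]{Hieu}.
Coercivity conditions that test $x$ against shorter vectors are studied in
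\cite{BHS}, and the passage from an interior solution of a truncated problem to
a true solution is from \cite[Chapter I, Theorem 4.2]{KS}. For linear and tensor
complementarity problems, bounds uniform over copositive perturbations appear in
\cite[Theorem 7.5.1]{CPS} and \cite{YLH}. The planar lemma is a form of the
H\"ormander--{\L}ojasiewicz inequality (see \cite{Hor} and
\cite[Corollary 2.6.7]{BCR}). Related H\"older estimates are given in \cite{LP}
for closed semi-algebraic set-valued maps and in \cite{HieuOpt} for polynomial
optimization.

Section \ref{sec:pre} fixes the notation and proves the planar lemma. The main
theorem is proved in Section \ref{sec:main}. Section \ref{sec:other}, which is
independent of Section \ref{sec:main}, treats the other four theorems proved in
\cite{Hieu}.

\section{Preliminaries}\label{sec:pre}

This section collects what we need about variational inequalities and
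semi-algebraic sets.

\subsection{Variational inequalities and asymptotic cones}

Everywhere below, $K\subset\R^n$ is a nonempty closed convex set and $\Bo$ is
the closed Euclidean unit ball. For a continuous map $F:\R^n\to\R^n$, the
\emph{variational inequality} $\VI(K,F)$ has the closed solution set
\[
\Sol(K,F)=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall y\in K\}.
\]
The map $F$ is \emph{copositive} on $K$ if $\langle F(x),x\rangle\ge0$ for all
$x\in K$.

\begin{theorem}[Hartman--Stampacchia, {\cite[Chapter I, Theorem 3.1]{KS}}]
\label{thm:HS}
For a nonempty compact convex set $K$ and a continuous map $F$, one has
$\Sol(K,F)\ne\emptyset$.
\end{theorem}

The \emph{asymptotic cone} $K^\infty$ consists of the limits of the sequences
$x^k/r_k$ with $x^k\in K$ and $r_k\to+\infty$. It is a closed convex cone, and
for every $x^0\in K$ it equals $\{v:x^0+tv\in K\ \forall t\ge0\}$. In
particular, $K^\infty\subset K$ when $0\in K$.

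Let $d\ge1$, and let $\Po_d$ be the space of polynomial maps $\R^n\to\R^n$ of
degree at most $d$, with the Euclidean norm of the coefficients. We fix a map
$P$ of degree $d$, write $P^\infty$ for its homogeneous part of degree $d$, and
put
\[
\Sc:=\Sol(K^\infty,P^\infty),\qquad
\Sc^*:=\{p\in\R^n:\langle p,u\rangle\ge0\ \ \forall u\in\Sc\}.
\]
By homogeneity, $\Sc$ is a cone.

\begin{remark}\label{rk:dual}
If $p\in\inte(\Sc^*)$, then $\langle p,u\rangle>0$ for every nonzero $u\in\Sc$,
because $p-tu\in\Sc^*$ for small $t>0$.
\end{remark}

\begin{remark}\label{rk:limit}
If $Q^k\to P$ in $\Po_d$, $r_k\to+\infty$, and $x^k/r_k\to u$, then
$r_k^{-d}Q^k(x^k)\to P^\infty(u)$. Indeed,
$r_k^{-d}Q^k(x^k)=\sum_{j=0}^d r_k^{j-d}Q^k_j(x^k/r_k)$, where $Q^k_j$ is the
homogeneous part of $Q^k$ of degree $j$.
\end{remark}

\subsection{Semi-algebraic sets}

A subset of $\R^m$ is \emph{semi-algebraic} if it is described by a finite
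Boolean combination of polynomial equations and inequalities. By the
Tarski--Seidenberg theorem \cite[Proposition 2.2.4]{BCR}, a set is still
semi-algebraic if its description also uses the quantifiers $\forall$ and
$\exists$ over real variables.

\begin{lemma}\label{lem:plane}
Let $E\subset[0,+\infty)^2$ be a compact semi-algebraic set such that
$(0,s)\in E$ implies $s=0$. Then there are $L,c>0$ with $s\le Lt^c$ for all
$(t,s)\in E$.
\end{lemma}

\begin{proof}
Let $h(t,s)$ be the product of the nonzero polynomials in a quantifier-free
description of $E$. Near a point where $h\ne0$ they all have constant sign, so
$h$ vanishes on the boundary of $E$. Write $h=t^jg$, where $g$ is a polynomial
with $g(0,\cdot)\not\equiv0$. Choose $a,\eta>0$ and an integer $N\ge1$ such that
$|g(0,s)|\ge as^N$ for $0\le s\le\eta$.

Given $(t,s)\in E$ with $0<s\le\eta$, let $t_0$ be the least number with
$(t_0,s)\in E$. Then $0<t_0\le t$ and $(t_0,s)$ is a boundary point of $E$.
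Hence $g(t_0,s)=0$, and
\[
as^N\le|g(0,s)-g(t_0,s)|\le bt_0\le bt,
\]
where $b$ is a Lipschitz constant of $g$ on a square $[0,M]^2\supset E$. On the
compact set $E\cap\{s\ge\eta\}$ we have $t>0$, so $s^N/t$ is bounded there too.
The assertion follows with $c=1/N$.
\end{proof}

\section{Existence and stability for copositive maps}\label{sec:main}

In this section, we prove the main theorem. Given $p\in\R^n$, set
$\delta(Q,q):=\|Q-P\|+\|q-p\|$ and, for $k=1,2,\dots$,
\[
\D_k:=\{(Q,q)\in\Po_d\times\R^n:\ Q\text{ is copositive on }K,\
\delta(Q,q)\le1/k\}.
\]

\subsection{Solution existence}

The next lemma gives one radius for all nearby problems.

\begin{lemma}\label{lem:radius}
Let $0\in K$ and $p\in\inte(\Sc^*)$. There is an integer $k\ge1$ such that
$\|x\|<k$ whenever $(Q,q)\in\D_k$ and $x\in K$ satisfy
\begin{equation}\label{eq:inward}
\langle Q(x)+q,y-x\rangle\ge0\quad\text{for all }y\in K\text{ with }
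\|y\|\le\|x\|.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, for every $k$ there are $(Q^k,q^k)\in\D_k$ and $x^k\in K$ satisfying
\eqref{eq:inward} with $r_k:=\|x^k\|\ge k$. Along a subsequence, $x^k/r_k$ tends
to a unit vector $u\in K^\infty$. Let $v\in K^\infty\cap\Bo$. Since $0\in K$, we
may take $y=r_kv$ in \eqref{eq:inward}. Together with the copositivity of $Q^k$,
this gives
\begin{equation}\label{eq:chain}
\langle q^k,x^k\rangle\ \le\ \langle Q^k(x^k)+q^k,x^k\rangle\ \le\
\langle Q^k(x^k)+q^k,r_kv\rangle .
\end{equation}
Divide by $r_k^{d+1}$ and use Remark \ref{rk:limit} to get
\[
0\le\langle P^\infty(u),u\rangle\le\langle P^\infty(u),v\rangle
\qquad\forall v\in K^\infty\cap\Bo .
\]
Thus $\langle P^\infty(u),\cdot\rangle$ is nonnegative on $K^\infty$ and
vanishes at $u$ (take $v=0$), so $u\in\Sc$. But \eqref{eq:chain} with $v=0$,
divided by $r_k$, yields $\langle p,u\rangle\le0$, contrary to Remark
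\ref{rk:dual}.
\end{proof}

The following statement contains \cite[Theorem 4.1]{Hieu}.

\begin{theorem}\label{thm:exist}
Let $0\in K$, let $P$ be copositive on $K$, and let $p\in\inte(\Sc^*)$. There is
an integer $k\ge1$ such that
\[
\emptyset\ne\Sol(K,Q+q)\subset k\Bo\qquad\forall(Q,q)\in\D_k .
\]
In particular, $\Sol(K,P+p)$ is nonempty and bounded.
\end{theorem}

\begin{proof}
Take $k$ from Lemma \ref{lem:radius} and let $(Q,q)\in\D_k$. Every point of
$\Sol(K,Q+q)$ satisfies \eqref{eq:inward}, so it lies in $k\Bo$. By Theorem
\ref{thm:HS}, there is $x\in\Sol(K\cap k\Bo,Q+q)$. This point also satisfies
\eqref{eq:inward}, so $\|x\|<k$. For any $y\in K$ and small $t>0$ we then have
$x+t(y-x)\in K\cap k\Bo$, whence $t\langle Q(x)+q,y-x\rangle\ge0$. Therefore
$x\in\Sol(K,Q+q)$. The last assertion holds because $(P,p)\in\D_k$.
\end{proof}

\subsection{Local upper-H\"older stability}

We now obtain \cite[Theorem 4.3]{Hieu}.

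\begin{theorem}\label{thm:holder}
Let $K$ be semi-algebraic with $0\in K$, let $P$ be copositive on $K$, and let
$p\in\inte(\Sc^*)$. There are $\varepsilon,L,c>0$ such that, for every
$Q\in\Po_d$ copositive on $K$ and every $q\in\R^n$ with
$\max\{\|Q-P\|,\|q-p\|\}<\varepsilon$, the set $\Sol(K,Q+q)$ is nonempty and
bounded, and
\begin{equation}\label{eq:holder}
\Sol(K,Q+q)\subset\Sol(K,P+p)+L\big(\|Q-P\|+\|q-p\|\big)^c\,\Bo .
\end{equation}
\end{theorem}

\begin{proof}
Take $k$ from Theorem \ref{thm:exist} and put $\varepsilon:=1/(2k)$. The pairs
$(Q,q)$ in question lie in $\D_k$, so only \eqref{eq:holder} remains to be
proved. The graph
\[
G:=\{(Q,q,x):(Q,q)\in\D_k,\ x\in\Sol(K,Q+q)\}
\]
is bounded by Theorem \ref{thm:exist}. It is closed, being defined by $x\in K$
and by non-strict inequalities between continuous functions. The set
$\Sigma:=\Sol(K,P+p)$ is nonempty, so we can form the continuous image
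\[
E:=\big\{\big(\delta(Q,q),\,\dist(x,\Sigma)\big):(Q,q,x)\in G\big\}.
\]
This set is compact, and it is semi-algebraic by the Tarski--Seidenberg theorem.
If $(Q,q,x)\in G$ and $\delta(Q,q)=0$, then $x\in\Sigma$. Hence Lemma
\ref{lem:plane} gives $\dist(x,\Sigma)\le L\,\delta(Q,q)^c$ on $G$. As $\Sigma$
is closed, this is \eqref{eq:holder}.
\end{proof}

\begin{remark}
In the proof of \cite[Theorem 4.3]{Hieu}, a constant $\beta$ is obtained from
the compactness of $\Sol(K,Q+q)$ for a given pair $(Q,q)$, and is then used to
choose the neighborhood and the constant $L$. That step needs a bound
independent of $(Q,q)$, which Theorem \ref{thm:exist} supplies.
\end{remark}

The next example shows that Theorem \ref{thm:holder} itself contains an
inequality of the same kind as Lemma \ref{lem:plane}.

\begin{example}
Let $f$ be a nonzero real polynomial on $\R^n$ with $f(0)=0$. Take $K=\Bo$,
$P(x)=f(x)^2x$, and $p=0$. Then $P$ is copositive, $\Sc=\{0\}$, and testing with
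$y=0$ shows that $\Sol(K,P)=f^{-1}(0)\cap\Bo$. Each $x\in\Bo$ solves
$\VI(K,P+q)$ for $q=-P(x)$. So \eqref{eq:holder} gives
$\dist(x,f^{-1}(0))\le L|f(x)|^{2c}$ near the origin, which is the
H\"ormander--{\L}ojasiewicz inequality for $f$.
\end{example}

\section{The $R_0$-property and genericity}\label{sec:other}

This section gives short proofs of Theorems 3.1, 3.2, 5.1, and 5.2 of
\cite{Hieu}. Neither copositivity nor $0\in K$ is assumed. Following
\cite{Hieu}, we call $(K,P)$ an \emph{$R_0$-pair} if $\Sc=\{0\}$.

\subsection{Local boundedness}

The solution map is \emph{locally bounded} at $F\in\Po_d$ if one bounded set
contains $\Sol(K,Q)$ for all $Q\in\Po_d$ near $F$. This is the case when
$\Sol(K,F)$ is bounded and the solution map is upper semicontinuous at $F$.
Therefore the next proposition contains \cite[Theorems 3.1 and 3.2]{Hieu}. Part
(a) is the usual normalization argument, and part (b) replaces the
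degree-by-degree perturbation of \cite{Hieu} by a single term.

\begin{proposition}
{\rm(a)} If $(K,P)$ is an $R_0$-pair, then the solution map is locally bounded
at $P$.

{\rm(b)} If $K$ is a cone and the solution map is locally bounded at some
$F\in P+\Po_{d-1}$, then $(K,P)$ is an $R_0$-pair.
\end{proposition}

\begin{proof}
(a) Otherwise there are $Q^k\to P$ and $x^k\in\Sol(K,Q^k)$ such that
$r_k:=\|x^k\|\to+\infty$ and $x^k/r_k$ tends to a unit vector $u\in K^\infty$.
Fix $x^0\in K$. For $v\in K^\infty$, test with $y=x^0+r_kv$ and divide by
$r_k^{d+1}$. Remark \ref{rk:limit} gives $\langle P^\infty(u),v-u\rangle\ge0$.
So $u\in\Sc$, a contradiction.

(b) Here $K^\infty=K$. Suppose that $\Sc$ contains a unit vector $u$. For $r>0$,
put
\[
F_r(x):=F(x)+\langle u,x\rangle^d\big(P^\infty(u)-r^{-d}F(ru)\big).
\]
Then $F_r(ru)=P^\infty(ru)$ and $ru\in\Sc$, so $ru\in\Sol(K,F_r)$. Since
$F_r\to F$ in $\Po_d$ as $r\to+\infty$, local boundedness fails at $F$.
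\end{proof}

\subsection{Genericity}

We use the fiber dimension formula \cite[Chapter 4, Corollary 1.6]{vdD}: if
$\varphi:A\to\R^m$ has a semi-algebraic graph and $j\ge0$, then
$B_j:=\{b:\dim\varphi^{-1}(b)=j\}$ is semi-algebraic and
\begin{equation}\label{eq:fiber}
\dim\varphi^{-1}(B_j)=\dim B_j+j,
\end{equation}
where $\dim\emptyset=-\infty$. A semi-algebraic set is infinite exactly when its
dimension is positive. A semi-algebraic subset of $\R^m$ of dimension less than
$m$ is nowhere dense, so its complement is generic.

The following lemma rests on Minty's parametrization \cite{Minty}. The idea of
deducing generic behavior from the dimension of a graph is developed in
\cite{DIL}.

\begin{lemma}\label{lem:dim}
Let $K$ and $U\subset\R^n$ be semi-algebraic, and let $V$ be a linear subspace
of $\Po_d$ such that the evaluation $V\to\R^n$, $Q\mapsto Q(x)$, is onto for each
$x\in U$. Then the maps $Q\in V$ for which $\Sol(K,Q)\cap U$ is infinite form a
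semi-algebraic set of dimension less than $\dim V$.
\end{lemma}

\begin{proof}
Consider the semi-algebraic set $A:=\{(Q,x)\in V\times U:x\in\Sol(K,Q)\}$ and
the map $\varphi:A\to\R^n$, $\varphi(Q,x):=x-Q(x)$. A point $x$ solves
$\VI(K,Q)$ if and only if $x=\Pi_K(x-Q(x))$, where $\Pi_K$ is the nearest-point
projection onto $K$. So the fiber $\varphi^{-1}(z)$ is the subset of $V\times U$
given by $x=\Pi_K(z)$ and $Q(x)=x-z$. It is empty or an affine space of
dimension $\dim V-n$. By \eqref{eq:fiber}, $\dim A\le\dim V$. Now apply
\eqref{eq:fiber} to the projection $A\to V$: for each $j\ge1$, the maps $Q$ with
$\dim(\Sol(K,Q)\cap U)=j$ form a semi-algebraic set of dimension at most
$\dim V-j$.
\end{proof}

This yields \cite[Theorems 5.1 and 5.2]{Hieu}, with no constraint
qualification.

\begin{theorem}
Let $K$ be semi-algebraic. For all $Q$ in a generic semi-algebraic subset of
$\Po_d$, the set $\Sol(K,Q)$ is finite, $\deg Q=d$, and $(K,Q)$ is an
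$R_0$-pair.
\end{theorem}

\begin{proof}
Since $\Po_d$ contains the constant maps, Lemma \ref{lem:dim} with $V=\Po_d$ and
$U=\R^n$ gives generic finiteness. Next apply the lemma to the semi-algebraic
cone $K^\infty$, the set $U=\R^n\setminus\{0\}$, and the space $V=\Hd_d$ of
homogeneous maps of degree $d$. Evaluation at $x\ne0$ is onto because $\Hd_d$
contains $y\mapsto\langle x,y\rangle^dw$ for every $w\in\R^n$. Thus, for $H$
outside a lower-dimensional semi-algebraic subset of $\Hd_d$, we have $H\ne0$ and
the cone $\Sol(K^\infty,H)$ is finite, hence equal to $\{0\}$. The decomposition
$\Po_d=\Hd_d\oplus\Po_{d-1}$ finishes the proof.
\end{proof}

\end{document}
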